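# Consistent Hierarchical Clustering That Recovers All Stable Clusters Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg's clustering axioms become satisfiable once the output is a hierarchy. Kuroda, Dreveton, Grossglauser, and Thiran construct uncountably many such *admissible* methods and show that each has a maximal admissible refinement. We determine limits on making these results efficient. Average linkage outputs every Bryant–Berry stable cluster in polynomial time, but we prove that every *consistent* method doing so is NP-hard, whatever else it outputs, even on Euclidean inputs. We also construct a polynomial-time admissible method all of whose maximal admissible refinements are NP-hard. Both results have unconditional counterparts for monotone real circuits. On metric inputs the first result is sharp: for every $\eta<1$, a polynomial-time admissible method recovers all clusters that are stable with margin $\eta$. On arbitrary dissimilarities, margin $1/12$ is achievable, whereas margin $0.9999$ is already NP-hard.

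## 1 Introduction

An axiomatic theory of clustering is most useful when the methods it singles out can be run. Kleinberg (2002) proved that no flat clustering method is scale invariant, rich, and consistent. Kuroda et al. (2026) recently showed that hierarchical methods escape this theorem. They order the resulting admissible methods by refinement and prove, by Zorn's lemma, that each lies below a maximal one.

The diversity of their class comes from the *stable clusters* of Bryant and Berry (2001), which are separated from outside points on average rather than pair by pair. The method that returns exactly these clusters is admissible but NP-hard. At first sight this hardness is harmless. Average linkage quickly returns a hierarchy containing every stable cluster, so the only difficulty is telling which of its clusters are stable. However, average linkage is not consistent. This leads to our question:

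> *Can an efficient method satisfy the axioms and return every stable cluster, if it may return other clusters too?*

Our first result is that it cannot, unless P = NP. Consistency is the only axiom needed for the proof. A consistent method that reports a cluster $C$ must keep reporting it on every input that strengthens $C$. It must therefore withhold $C$ whenever one of those inputs has a stable cluster that crosses $C$. We build inputs on which either $C$ is stable or such a strengthening exists, and on which it is NP-hard to tell which.

It follows that the whole uncountable family of maximal methods exhibited by Kuroda et al. is intractable. One might hope to avoid this by starting from a tractable method. Our second result is a counterexample: a polynomial-time admissible method all of whose maximal admissible refinements are NP-hard. For both results we also prove circuit lower bounds that need no complexity assumption.

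Finally, we ask how much of the stable hierarchy an efficient admissible method can recover. For metrics, any fixed margin of stability suffices. Without the triangle inequality, some fixed margins suffice and others do not.

Earlier hardness results concern one prescribed method or objective function. Ours concern every method with a prescribed behavior. Section 6 gives a fuller comparison.

### 1.1 Definitions and Notation

Let $\mathcal X$ be a set of $n\ge4$ items. A *dissimilarity* $d$ is a symmetric function on $\mathcal X\times\mathcal X$ that is zero on the diagonal and positive elsewhere. Its *values* are its off-diagonal entries, and $d^p$ is its entrywise power.

Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family of nonempty, pairwise non-crossing subsets of $\mathcal X$ that includes the *trivial* clusters, namely $\mathcal X$ and the singletons.

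A *cut* of $C$ is a partition $(U,V)$ of $C$ into two nonempty sets. Its indicator $\delta_U(u,v)$ equals $1$ if the cut separates $u$ from $v$, and $0$ otherwise. For symmetric functions $f,x$ on $C\times C$, we write
$$f(U,V)=\sum_{u\in U,\,v\in V}f(u,v),\qquad \langle f,x\rangle=\sum_{\{u,v\}\subseteq C,\ u\neq v}f(u,v)\,x(u,v),$$
and we abbreviate $f(U,\{v\})$ to $f(U,v)$.

A *method* $T$ maps dissimilarities to hierarchies, for every $n$. No relation between different values of $n$ is assumed. It is *polynomial* if $T(d)$ can be computed in polynomial time for rational $d$. It is *NP-hard* if deciding whether $C\notin T(d)$, given $C$ and a rational $d$, is NP-hard. We say that $T'$ *refines* $T$, written $T\sqsubseteq T'$, if $T(d)\subseteq T'(d)$ for all $d$.

### 1.2 Structure of the Paper

Section 2 recalls the axioms and states the main lower bound. Section 3 constructs polynomial admissible methods. Section 4 proves the lower bounds, and Section 5 treats margins. Related work and open questions follow in Sections 6 and 7. The appendices contain the proofs for Section 5.

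## 2 From Achievability to Intractability

### 2.1 Admissible Methods and Stable Clusters

Given a partition $\mathcal C$ of $\mathcal X$, a dissimilarity $d'$ is a *$\mathcal C$-strengthening* of $d$ if $d'\le d$ within blocks and $d'\ge d$ between blocks.

**Definition 1** (Kuroda et al., 2026). A method $T$ is *admissible* if it is

1. *scale invariant*: $T(\beta d)=T(d)$ for all $\beta>0$;
2. *partition rich*: each partition is contained in $T(d)$ for some $d$;
3. *partition consistent*: a partition $\mathcal C\subseteq T(d)$ is contained in $T(d')$ for every $\mathcal C$-strengthening $d'$ of $d$;
4. *permutation invariant*: relabeling the input relabels the output.

It is *strongly admissible* if it also maps every ultrametric to its hierarchy of balls. An admissible method is *maximal* if no other admissible method refines it.

Let $\mathcal P_C$ be the partition consisting of $C$ and singletons. Under partition consistency, a cluster $C\in T(d)$ survives every $\mathcal P_C$-strengthening of $d$.

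For $u,v\neq z$, define
$$s_z(u,v)=\min\{d(u,z),d(v,z)\},\qquad \rho_z(u,v)=s_z(u,v)-d(u,v).$$
The numbers $\rho_z(u,v)$ are called *isolation weights*.

**Definition 2** (Bryant and Berry, 2001). A nontrivial cluster $C$ is *stable* if $\rho_z(U,V)>0$ for every cut $(U,V)$ of $C$ and every $z\notin C$.

The original definition also averages over sets of outside points, which gives the same condition. Let $T_{\rm stable}(d)$ consist of the stable and trivial clusters, and let $T^{(p)}_{\rm stable}(d)=T_{\rm stable}(d^p)$. The Apresjan method $T_{\rm loc}$ instead requires $\rho_z(u,v)>0$ for every pair in $C$ and every $z\notin C$.

**Theorem 3** (Kuroda et al., 2026). *Single linkage, $T_{\rm loc}$, and $T^{(p)}_{\rm stable}$ for all $p>0$ are strongly admissible. Every admissible method has a maximal admissible refinement. Maximal refinements of $T^{(p)}_{\rm stable}$ for distinct values of $p$ have no common refinement.*

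Since $s_z(u,v)\le d(u,z)$, every cut of a stable cluster $C$ satisfies
$$d(U,V)<|V|\,d(U,z)\qquad\text{for all }z\notin C.\tag{1}$$

**Lemma 4** (Bryant and Berry, 2001). *Average linkage outputs every stable cluster, whether ties are broken or merged simultaneously.*

*Proof.* Let $C$ be stable. Suppose that each active cluster is a proper subset of $C$ or is disjoint from $C$, as holds initially. Take active clusters $U\subsetneq C$ and $Z$ disjoint from $C$. By (1), $U$ is strictly closer on average to $C\setminus U$ than to $Z$. It is therefore strictly closer to some active cluster inside $C\setminus U$ than to $Z$, so the pair $(U,Z)$ does not attain the minimum. The supposition thus persists until $C$ is formed. ∎

### 2.2 A Computational Impossibility Theorem

**Theorem 5.** *Let $p>0$. Every partition consistent method that refines $T^{(p)}_{\rm stable}$ is NP-hard. This remains true if the method is defined only on Euclidean distances, and if consistency is required only for strengthenings that change each value by a relative amount of at most $1/n$.*

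In particular, all the maximal methods in the last sentence of Theorem 3 are NP-hard. For $p=1$, the theorem concerns three requirements, any two of which can be met. Each method below satisfies the other three axioms, with ties merged simultaneously in the linkage methods.

| Method | Consistent | Polynomial | Returns all stable clusters |
|---|---|---|---|
| Single linkage | yes | yes | no |
| Average linkage | no | yes | yes |
| $T_{\rm stable}$ | yes | no, unless P = NP | yes |

## 3 Explicit Construction of Polynomial Admissible Methods

### 3.1 Relaxations of Stability

Stability asks that $\langle\rho_z,x\rangle>0$ for every cut indicator $x$. We obtain tractable methods by imposing this inequality on a larger set of functions $x$.

For $k\ge2$, let $K_k(C)$ be the cone of symmetric functions $x\ge0$ on $C\times C$ with zero diagonal and the following property: on each subset of at most $k$ points, $x$ is a nonnegative combination of cut indicators of that subset. Thus $K_2(C)$ imposes only nonnegativity. The cone $K_3(C)$ consists of the *semimetrics*, that is, those $x$ that obey the triangle inequality.

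**Definition 6.** The family $R_k(d)$ consists of the trivial clusters and all nontrivial $C$ such that $\langle\rho_z,x\rangle>0$ for every $z\notin C$ and every nonzero $x\in K_k(C)$.

The cones shrink as $k$ grows, so on $n$ items
$$T_{\rm loc}=R_2\sqsubseteq R_3\sqsubseteq\dots\sqsubseteq R_n=T_{\rm stable}.\tag{2}$$

**Proposition 7.** *For each fixed $k\ge 2$, the method $R_k$ is strongly admissible and polynomial.*

*Proof.* By (2) and Theorem 3, $R_k$ outputs hierarchies, is partition rich, and is exact on ultrametrics. Both invariances are clear from the definition. Strengthening a partition that has $C$ as a block cannot decrease $\rho_z(u,v)$ for $u,v\in C$ and $z\notin C$. Since $x\ge0$, partition consistency follows.

By (2) and Lemma 4, it suffices to test the fewer than $n$ nontrivial clusters of average linkage. For each such $C$ and each $z\notin C$, we minimize $\langle\rho_z,x\rangle$ over $x\in K_k(C)$ with $\langle1,x\rangle=1$. This is a linear program with $n^{O(k)}$ variables and constraints. ∎

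### 3.2 Attaching a Point to a Tight Set

The lower bounds use one property of $R_3$: it attaches a point to a sufficiently tight set by comparing averages.

**Lemma 8.** *Let $U\ne\emptyset$ and $v\notin U$. Suppose that there is $\kappa\ge0$ such that, for every $y\notin U\cup\{v\}$,*

- *(a) $\rho_y(U,v)>0$;*
- *(b) $\rho_y(u,v)\ge-\kappa$ for all $u\in U$;*
- *(c) $\rho_y(u,u')>\kappa$ for all distinct $u,u'\in U$.*

*Then $U\cup\{v\}\in R_3(d)$.*

*Proof.* Fix $y$ and a semimetric $x$ on $U\cup\{v\}$. Put $b_u=\rho_y(u,v)$ and $P=\{u\in U:b_u>0\}$. Let $b^+=\sum_{u\in P}b_u$ and $b^-=\sum_{u\in U\setminus P}|b_u|$, so that $b^+>b^-$ by (a). For $u\in U\setminus P$, the triangle inequality gives
$$x(u,v)\le\sum_{u'\in P}\frac{b_{u'}}{b^+}\bigl(x(u,u')+x(u',v)\bigr).$$
By (b), $|b_u|b_{u'}/b^+\le\kappa$ for these $u,u'$. Hence
$$\langle\rho_y,x\rangle\ge\sum_{\{u,u'\}\subseteq U,\ u\ne u'}\bigl(\rho_y(u,u')-\kappa\bigr)x(u,u')+\Bigl(1-\frac{b^-}{b^+}\Bigr)\sum_{u\in P}b_u\,x(u,v).$$
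All coefficients on the right are positive, and the pairs that appear connect $U\cup\{v\}$. A nonzero semimetric cannot vanish on all of these pairs. ∎

## 4 The Complexity of Consistent Refinements

### 4.1 Inputs That Force the Output

**Lemma 9.** *Fix $p>0$. Given a graph $H$ on $[N]$ and an integer $2\le h\le N$, one can compute in polynomial time a dissimilarity $d_H$ on a set $\mathcal X=C\cup\{z\}$ of size $n=3+N+\binom N2$ with the following properties.*

- *(i) If $H$ has no $h$-clique, then $C\in T_{\rm stable}(d_H^{\,p})$.*
- *(ii) If $H$ has an $h$-clique, then there is a $\mathcal P_C$-strengthening $d'$ of $d_H$ such that some cluster of $R_3((d')^p)$ crosses $C$.*
- *(iii) Both $d_H$ and $d'$ are Euclidean, with all values within $1/(12n)$ of $1$.*
- *(iv) For fixed $N$ and $h$, each value of $d_H$ that depends on $H$ belongs to a pair inside $C$ and is an increasing function of a single edge indicator.*

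*Proof.* *Encoding cliques as cuts.* Let $C=\{o,*\}\cup[N]\cup\binom{[N]}2$ and $m=|C|$. For $U\subseteq C$, put $\xi_u=\mathbf 1_U(u)-\mathbf 1_U(o)$, and consider the equations
$$\sum_{i\in[N]}\xi_i=h\,\xi_*,\qquad \sum_{j\ne i}\xi_{ij}=(h-1)\,\xi_i\quad(i\in[N]),\qquad \xi_{ij}=0\quad(ij\notin E(H)).\tag{3}$$
Each equation has the form $q(U):=\sum_{u\in U}q_u=0$, where $q\in\mathbb Z^C$, $q(C)=0$, and $|q_u|\le N$. There are at most $m$ equations.

We claim that some cut $(U,V)$ solves (3) if and only if $H$ has an $h$-clique. A clique gives a solution: let $U$ consist of $*$ and the vertices and edges of the clique.

Conversely, take a solution. Since $q(V)=-q(U)$, we may assume $o\notin U$, so that $\xi=\mathbf 1_U$. If $*\notin U$, then (3) forces $U=\emptyset$. Hence $*\in U$, and $U$ contains exactly $h$ vertices. By the middle equations, every pair in $U$ has both ends in $U$, and every vertex in $U$ lies in $h-1$ such pairs. By the last equations these pairs are edges, which proves the claim.

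*The dissimilarity.* For distinct $u,v\in C$, define
$$w(u,v)=m^2\sum_q q_uq_v,\qquad w(u,z)=-1,$$
where $q$ ranges over the equations. Then $|w|\le B:=m^5$.

Fix an integer $c\ge1$ such that $|(1+t)^p-1-pt|\le cpt^2$ for $|t|\le\frac12$. Off the diagonal, set
$$d_H=1+\varepsilon w,\qquad \varepsilon=\frac1{36cB^2}.$$
The equation of a non-edge $ij$ only lowers $w(o,ij)$ by $m^2$. This proves (iv).

If $|\tilde w|\le3B$, then $((1+\varepsilon\tilde w)^p-1)/(p\varepsilon)$ is entrywise within $9c\varepsilon B^2=\frac14$ of $\tilde w$. Consequently:

$(\ast)$ The isolation weights of $(1+\varepsilon\tilde w)^p$, divided by $p\varepsilon$, are within $\frac12$ of those obtained by applying the same formula to $\tilde w$.

*Proof of (i).* No cut solves (3), so every cut satisfies
$$w(U,V)=-m^2\sum_q q(U)^2\le-m^2\le-4|U||V|.$$
The isolation weights of $w$ with respect to $z$ are $-1-w(u,v)$. Their average across any cut is at least $3$, and $(\ast)$ gives (i).

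*Proof of (ii).* Let $(U,V)$ solve (3). Obtain $w'$ from $w$ by setting $w'(u,u')=-3B$ for distinct $u,u'\in U$, and $w'(v,z)=3B$ for $v\in V$. Then $d'=1+\varepsilon w'$ is a $\mathcal P_C$-strengthening of $d_H$.

For $y\in V$, we have $w(U,y)=m^2\sum_q q(U)q_y=0$. The isolation weights of $w'$ therefore satisfy
$$\rho_y(u,z)=w(u,y)+1\ge1-B,\qquad \rho_y(U,z)=|U|,\qquad \rho_y(u,u')\ge2B.$$
By $(\ast)$, Lemma 8 applies to $(d')^p$ with $\kappa=p\varepsilon B$. It gives $U\cup\{z\}\in R_3((d')^p)$, and this set crosses $C$.

*Proof of (iii).* All values are within $3B\varepsilon\le1/(12n)$ of $1$, so their squares are within $1/n$ of $1$. For $d\in\{d_H,d'\}$ and any real vector $\gamma$ with zero sum,
$$\sum_{u\ne v}\gamma_u\gamma_v\,d(u,v)^2\le-\|\gamma\|_2^2+\frac{n-1}{n}\|\gamma\|_2^2\le0.$$
This inequality is Schoenberg's (1935) criterion for $d$ to be Euclidean. ∎

*Proof of Theorem 5.* Let $T$ be partition consistent and refine $T^{(p)}_{\rm stable}$. If $H$ has no $h$-clique, then $C\in T(d_H)$ by (i). If $H$ has one, then by (ii) and (2), $T(d')$ contains a cluster crossing $C$. So $C\notin T(d')$, and consistency forces $C\notin T(d_H)$. Thus
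$$C\notin T(d_H)\iff H\text{ has an }h\text{-clique}.\tag{4}$$
The clique problem is NP-hard (Karp, 1972). The second assertion follows from (iii). ∎

### 4.2 A Polynomial Method with Only Hard Maximal Refinements

A method that refines $R_3$ is free to omit many stable clusters. Maximality removes this freedom on our inputs.

**Theorem 10.** *The method $R_3$ is polynomial and strongly admissible, but each of its maximal admissible refinements is NP-hard. The same holds for refinements that are maximal among strongly admissible methods.*

*Proof.* The first assertion is Proposition 7. Let $M\sqsupseteq R_3$ be maximal.

Call $z$ an *outlier* of $d$ if $d$ is a $\mathcal P_{\mathcal X\setminus\{z\}}$-strengthening of some $d_0$ such that $\mathcal X\setminus\{z\}$ is stable for $d_0$, and the largest value of $d_0$ is at most $\frac32$ times the smallest. Define
$$M^+(d)=M(d)\cup\{\mathcal X\setminus\{z\}: z\text{ is an outlier of }d\}.$$

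*Step 1: $M^+(d)$ is a hierarchy.* The added sets are stable for $d$, so they do not cross each other. Suppose that $z$ is an outlier, witnessed by $d_0$, and that $A\in M(d)$ crosses $\mathcal X\setminus\{z\}$. Then $A=U\cup\{z\}$ for a cut $(U,V)$ of $\mathcal X\setminus\{z\}$. By (1), some $v\in V$ satisfies
$$d_0(U,v)<d_0(U,z).$$

Rescale $d$ and $d_0$ together so that the values of $d_0$ lie in $[2,3]$. Choose $0<\epsilon\le\frac12$ and $L\ge5$ such that the values of $d$ lie in $[\epsilon,L]$. For distinct $u,u'\in U$, set
$$d_1(u,u')=\epsilon,\qquad d_1(u,z)=d_0(u,z),\qquad d_1(u,v)=d_0(u,v),$$
where the last two definitions apply to every $u\in U$. Give every other pair the value $L$. Since $d_0(u,z)\le d(u,z)$ and $d_0(u,v)\ge d(u,v)$, the dissimilarity $d_1$ is a $\mathcal P_A$-strengthening of $d$. Hence $A\in M(d_1)$.

Now apply Lemma 8 to $d_1$, $U$, and $v$, with $\kappa=1$. For $y=z$, the weights $\rho_z(u,v)=d_0(u,z)-d_0(u,v)$ are at least $-1$ and have positive sum, while $\rho_z(u,u')\ge\frac32$. For any other outside point $y$, all weights are at least $L-3\ge2$. Thus $U\cup\{v\}\in R_3(d_1)\subseteq M(d_1)$. This set crosses $A$, a contradiction.

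*Step 2: $M^+$ is admissible.* The notion of outlier respects scaling and relabeling, and richness is inherited from $M$. A partition contained in $M^+(d)$ either lies in $M(d)$ or equals $\{\mathcal X\setminus\{z\},\{z\}\}$ for an outlier $z$. In the first case, consistency of $M$ applies. In the second, $z$ remains an outlier after any strengthening of that partition, because such strengthenings compose.

If $M$ is strongly admissible, then so is $M^+$, since the added sets are stable and $T_{\rm stable}$ is exact on ultrametrics.

*Step 3: hardness.* Maximality gives $M^+=M$. Apply Lemma 9 with $p=1$. If $H$ has no $h$-clique, then $z$ is an outlier of $d_H$ by (i) and (iii), so $C\in M(d_H)$. If $H$ has an $h$-clique, then (ii) and consistency give $C\notin M(d_H)$. Hence $M$ satisfies (4). ∎

### 4.3 An Unconditional Lower Bound

Fix $C$, and take as variables $-d(u,v)$ for pairs inside $C$ and $d(u,v)$ for all other pairs. Partition consistency makes the indicator of $C\in T(d)$ nondecreasing in these variables. It is then natural to compute it by a *monotone real circuit*, whose gates are arbitrary nondecreasing real functions of at most two arguments.

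For single linkage, $O(n^3)$ gates suffice. One computes the largest minimax path value inside $C$ and compares it with the smallest dissimilarity leaving $C$.

**Theorem 11.** *Let $T$ be any method shown to be NP-hard in Theorem 5 or Theorem 10. For infinitely many $n$, there is a set $C$ such that every monotone real circuit deciding whether $C\in T(d)$ has $2^{n^{\Omega(1)}}$ gates.*

*Proof.* We use the following theorem of Pudlák (1997). For a suitable $h=h(N)$, every monotone real circuit that decides from the edge indicators whether an $N$-vertex graph has an $h$-clique has $2^{N^{\Omega(1)}}$ gates.

Take $C$ from Lemma 9 and a circuit deciding whether $C\in T(d)$. Replace each gate $g$ by the nondecreasing gate $(a,b)\mapsto-g(-a,-b)$, and add $1$ to the output. On the negated variables, the new circuit computes the indicator of $C\notin T(d)$.

Substitute $d=d_H$. By Lemma 9(iv), each negated variable is a constant or an increasing function of one edge indicator, and these functions can be absorbed into the gates. By (4), the result is a monotone real circuit for the clique problem. Finally, $n=\Theta(N^2)$. ∎

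## 5 Extension to Stability with a Margin

Kuroda et al. equip their separation methods with multiplicative margins. We do the same for stability. For $0<\eta\le1$, call a nontrivial cluster $C$ *$\eta$-stable* if
$$d(U,V)<\eta\,s_z(U,V)\qquad\text{for every cut $(U,V)$ of $C$ and every }z\notin C.$$
Ordinary stability is the case $\eta=1$.

### 5.1 Metric Inputs

**Theorem 12.** *There is an absolute constant $c_0$ such that, whenever $0<\eta<1$ and $k\ge c_0(1-\eta)^{-8}$, the hierarchy $R_k(d)$ contains every $\eta$-stable cluster of every metric $d$.*

Combine this with Proposition 7 and Theorem 5, and assume P ≠ NP. Then **a polynomial admissible method can recover all $\eta$-stable clusters of all metrics if and only if $\eta<1$.**

### 5.2 Arbitrary Dissimilarities

Without the triangle inequality, the threshold lies strictly between $0$ and $1$.

**Theorem 13.**

- *(i) For every dissimilarity $d$, the hierarchy $R_3(d)$ contains all $\frac1{12}$-stable clusters.*
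- *(ii) Every partition consistent method that returns all $0.9999$-stable clusters of all dissimilarities is NP-hard.*

We have not optimized these two constants.

## 6 Related Work

The axioms, the refinement order, and the existence of maximal methods are due to Kuroda et al. (2026). Earlier axiomatic studies of hierarchical clustering characterize single linkage (Carlsson and Mémoli, 2010) or the family of linkage methods (Ackerman and Ben-David, 2016).

The closest lower bound is that of Bryant and Berry (2001), who show that deciding stability is NP-hard. They also study tractable extensions of the Apresjan hierarchy. Their lower bound concerns the exact family of stable clusters, and by their own Lemma 4 it does not pass to arbitrary refinements. Theorem 5 shows that it passes to every consistent refinement.

Balcan, Blum, and Vempala (2008) prove that average linkage succeeds under a condition of the form (1), which they call strong stability. Since stable clusters satisfy (1), no polynomial consistent method can match their guarantee unless P = NP. Other hardness results, such as that of Dasgupta (2016), concern a fixed objective. Theorem 5 is closer in spirit to work in mechanism design, where truthfulness and efficient approximation can be achievable separately but not together (Papadimitriou, Schapira, and Singer, 2008).

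Several of our tools are classical. Product weights $q_uq_v$ appear in Karp's (1972) reduction from Partition to Max Cut. Relaxing cuts to semimetrics, and bounding the loss by an embedding, follows Leighton and Rao (1999) and Linial, London, and Rabinovich (1995). The cones $K_k$ are local relaxations in the style of Sherali and Adams, which Fernandez de la Vega and Kenyon-Mathieu (2007) showed to be accurate for dense Max Cut. Lemma 14 below is a variant of the cut-sampling theorems of Goldreich, Goldwasser, and Ron (1998) and Alon et al. (2003). We prove it because we need it for very unbalanced cuts as well.

## 7 Conclusion

Hierarchical outputs reconcile Kleinberg's axioms, but consistency retains a computational cost. It makes the recovery of all stable clusters NP-hard, and it can make every maximal refinement of a polynomial method NP-hard. On metric inputs, any fixed margin removes the first obstruction.

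We do not determine the critical margin for arbitrary dissimilarities, which lies in $[1/12,\,0.9999]$ if P ≠ NP. Our Euclidean instances also have growing dimension, so the case of fixed dimension remains open.

## Appendix A. Proofs for Section 5.1 (Metric Inputs)

**Lemma 14.** *Let $f:C\times C\to[-1,1]$ be symmetric, with nonnegative diagonal and with $f(U,V)\ge0$ for every cut. For $k\ge2$, let $\omega_1,\dots,\omega_k$ be independent and uniform on $C$. Put*
$$F(I)=\sum_{i\in I,\,j\notin I}f(\omega_i,\omega_j),\qquad \iota=\min_{\emptyset\ne I\subsetneq[k]}\frac{F(I)}{|I|(k-|I|)}.$$
*Then $\mathbb E[\iota\mid\omega_1,\omega_2]\ge-c_1k^{-1/8}$ for an absolute constant $c_1$.*

*Proof.* Let $\pi$ be the uniform measure on $C$, and let $\hat\pi$ be the empirical measure of the sample. For signed measures, write $f\nu=\sum_u\nu(u)f(u,\cdot)$ and $f(\nu,\nu')=\sum_{u,v}\nu(u)\nu'(v)f(u,v)$. Let $\|\cdot\|$ and $(\cdot,\cdot)_\pi$ denote the norm and inner product of $L^2(\pi)$.

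If $0\le\beta\le\pi$, then $f(\beta,\pi-\beta)\ge0$. Indeed, the diagonal terms are nonnegative. The others sum to $|C|^{-2}\,\mathbb Ef(U,C\setminus U)$, where $U$ contains each $u$ independently with probability $\beta(u)/\pi(u)$.

*Three sampling errors.* Define
$$\Delta_1=\sup_{\|\psi\|\le1}\sum_u(\hat\pi-\pi)(u)\,\bigl[(f(u,\cdot),\psi)_\pi\bigr]_+,\qquad \Delta_2=\|f(\hat\pi-\pi)\|,$$
$$\Delta_3=\sum_{u,u'}(\pi+\hat\pi)(u)\,(\pi+\hat\pi)(u')\,\Bigl|\sum_v(\hat\pi-\pi)(v)f(u,v)f(u',v)\Bigr|.$$
Each has expectation $O(k^{-1/2})$:

- For $\Delta_1$, use symmetrization and the contraction principle (Ledoux and Talagrand, 1991) for the 1-Lipschitz map $t\mapsto[t]_+$. With independent random signs $\sigma_i$, they give $\mathbb E\Delta_1\le2\,\mathbb E\|k^{-1}\sum_i\sigma_if(\omega_i,\cdot)\|\le2k^{-1/2}$.
- For $\Delta_2$, the second moment is at most $1/k$.
- For $\Delta_3$, the inner sum is a centered mean of $k$ independent bounded terms. When $u$ or $u'$ is a sample point, conditioning on those points fixes at most two of the terms.

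*All cuts of the sample.* Fix $I\subseteq[k]$. Let $\alpha$ place mass $1/k$ at $\omega_i$ for each $i\in I$, so that $0\le\alpha\le\hat\pi$ and $F(I)=k^2f(\alpha,\hat\pi-\alpha)$.

The compact convex set $\{f\beta:0\le\beta\le\pi\}$ has support function $\psi\mapsto\sum_u\pi(u)[(f(u,\cdot),\psi)_\pi]_+$. Its distance from $f\alpha$ is therefore at most $\Delta_1$. Choose $0\le\beta\le\pi$ such that $\nu=\alpha-\beta$ satisfies $\|f\nu\|\le\Delta_1$. Since $|\nu|\le\pi+\hat\pi$, expanding the square gives $\|f\nu\|^2_{L^2(\hat\pi)}\le\Delta_1^2+\Delta_3$. Hence
$$\begin{aligned}f(\alpha,\hat\pi-\alpha)&=f(\beta,\pi-\beta)+f(\nu,\hat\pi-\alpha)+f(\beta,\hat\pi-\pi)-f(\beta,\nu)\\&\ge-(\Delta_1+\sqrt{\Delta_3})-\Delta_2-\Delta_1.\end{aligned}$$
Thus $\Gamma=\max_{I\subseteq[k]}(-F(I))\ge0$ has expectation $O(k^{7/4})$. Changing $\omega_1$ and $\omega_2$ changes $\Gamma$ by at most $4k$, so the same bound holds conditionally on them.

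*Unbalanced cuts.* Let $\Lambda=\max_i[-F(\{i\})]_+$. Every row sum of $f$ is nonnegative. Given $\omega_1,\omega_2,\omega_i$, the sum $F(\{i\})$ therefore consists of at most two fixed terms and of independent bounded terms with nonnegative means. Hoeffding's inequality and a union bound give $\mathbb E[\Lambda\mid\omega_1,\omega_2]=O(\sqrt{k\log k})$.

By symmetry, it suffices to consider $|I|\le k/2$. If $|I|\le k^{7/8}$, use
$$F(I)\ge\sum_{i\in I}F(\{i\})-|I|^2\ge-|I|\,(\Lambda+k^{7/8}).$$
Otherwise, use $F(I)\ge-\Gamma$. Together these give
$$-\iota\le2\Lambda/k+2k^{-1/8}+2\Gamma k^{-15/8},$$
and the right side has conditional expectation $O(k^{-1/8})$. ∎

*Proof of Theorem 12.* Let $C$ be $\eta$-stable for the metric $d$, and fix $z\notin C$. Write $a_u=d(u,z)$, and let $a=\min_{u\in C}a_u$ be attained at $u_0$. All averages below are over points of $C$.

We first bound the isolation weights. Stability at the cut isolating $u_0$ gives $\operatorname{avg}_{v\ne u_0}d(u_0,v)<a$. By the triangle inequality, $\operatorname{avg}_{v\ne u_0}a_v<2a$. As $a_{u_0}$ is minimal, $\operatorname{avg}_{v\ne u}a_v<2a$ for every $u\in C$. Stability at the cut isolating $u$ now yields
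$$a_u\le\operatorname{avg}_{v\ne u}\bigl(d(u,v)+a_v\bigr)<2\operatorname{avg}_{v\ne u}a_v<4a.$$
Since $d(u,v)\le a_u+a_v$, we obtain $|\rho_z|\le4a$ on $C\times C$.

Every cut satisfies $\rho_z(U,V)>(1-\eta)a|U||V|$, and $\rho_z(u,u)=a_u\ge a$. Lemma 14 therefore applies to
$$f=\frac{\rho_z-(1-\eta)a}{5a}.$$

Let $x\in K_k(C)$ be nonzero. The function $(i,j)\mapsto x(\omega_i,\omega_j)$ is a nonnegative combination of cut indicators of $[k]$, so
$$\sum_{i<j}f(\omega_i,\omega_j)\,x(\omega_i,\omega_j)\ge\iota\sum_{i<j}x(\omega_i,\omega_j).$$
Take expectations. Exchangeability and Lemma 14 give
$$\mathbb E\bigl[f(\omega_1,\omega_2)x(\omega_1,\omega_2)\bigr]\ge\mathbb E\bigl[\iota\,x(\omega_1,\omega_2)\bigr]\ge-c_1k^{-1/8}\,\mathbb E\,x(\omega_1,\omega_2).$$
Equivalently,
$$\langle\rho_z,x\rangle\ge a\bigl(1-\eta-5c_1k^{-1/8}\bigr)\langle1,x\rangle.$$
This is positive once $k>(5c_1/(1-\eta))^8$. ∎

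## Appendix B. Proofs for Section 5.2 (Arbitrary Dissimilarities)

### B.1 Proof of Theorem 13(i)

Let $C$ be $\frac1{12}$-stable. Fix $z\notin C$ and a nonzero semimetric $x$ on $C$. We construct a nonnegative combination $y$ of cut indicators such that $y\ge x$ and $\langle s_z,y\rangle\le12\langle s_z,x\rangle$. This suffices, because then
$$\langle d,x\rangle\le\langle d,y\rangle<\tfrac1{12}\langle s_z,y\rangle\le\langle s_z,x\rangle.$$

*Levels.* Write $a_u=d(u,z)$ and $D(\theta)=\sum_{c\in C}\min\{a_c,\theta\}$. The function $D$ is continuous and strictly increasing on $[0,\max_u a_u]$. For each integer $t$ with $2^t\le\sum_ca_c$, define $\theta_t$ in this interval by $D(\theta_t)=2^t$. Put
$$t(u)=\lfloor\log_2D(a_u)\rfloor,\qquad S_t=\{u\in C:t(u)\ge t\}=\{u\in C:a_u\ge\theta_t\}.$$
Draw independent random points $c_t\in C$ with
$$\Pr[c_t=c]=2^{1-t}\bigl(\min\{a_c,\theta_t\}-\min\{a_c,\theta_{t-1}\}\bigr),$$
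and set $r_t(u)=\mathbb E\,x(u,c_t)$. Telescoping gives
$$\sum_{t\le t(u)}2^{t-1}r_t(u)=\sum_c\min\{a_c,\theta_{t(u)}\}\,x(u,c)\le\sum_cs_z(u,c)\,x(u,c).\tag{5}$$

*The combination of cuts.* Define
$$y=\sum_{u\in C}r_{t(u)}(u)\,\delta_{\{u\}}+\sum_{t:\ \emptyset\ne S_t\ne C}\mathbb E\,x(c_{t-1},c_t)\,\delta_{S_t}.$$
For distinct $u,v$ with $t(u)\le t(v)$, the value $y(u,v)$ is the expected $x$-length of the walk $u,c_{t(u)},c_{t(u)+1},\dots,c_{t(v)},v$. Hence $y\ge x$.

*Its cost.* We have
$$s_z(\{u\},C\setminus\{u\})\le D(a_u)\le2^{t(u)+1},\qquad s_z(S_t,C\setminus S_t)\le|S_t|\,D(\theta_t)=2^t|S_t|.$$
Also, $\mathbb E\,x(c_{t-1},c_t)\le r_{t-1}(u)+r_t(u)$ for each $u\in S_t$. Therefore
$$\langle s_z,y\rangle\le\sum_u\Bigl(2^{t(u)+1}r_{t(u)}(u)+\sum_{t\le t(u)}2^t\bigl(r_{t-1}(u)+r_t(u)\bigr)\Bigr)=6\sum_u\sum_{t\le t(u)}2^{t-1}r_t(u).$$
Summing (5) over $u$ counts each pair twice, so the right side is at most $12\langle s_z,x\rangle$. ∎

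### B.2 Proof of Theorem 13(ii)

Håstad (2001) proved the following for every $\epsilon>0$. Among CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $\frac78+\epsilon$ of the clauses can be satisfied. We take $\epsilon=\frac1{72}$, so that in the second case every assignment violates at least $\frac19$ of the clauses.

*Construction.* Consider a formula with $r$ clauses. Its *elements* are a symbol $o$, both literals of each variable that occurs, and two slack symbols per clause. Each clause $\ell_1\vee\ell_2\vee\ell_3$ contributes four *blocks*, counted with multiplicity:

- one large block, consisting of $o,\ell_1,\ell_2,\ell_3$ and the two slack symbols of the clause;
- three small blocks $\{\ell_i,\neg\ell_i\}$.

Let $C$ be the set of the $m=12r$ incidences $(Q,e)$, where $Q$ is a block and $e\in Q$. Let $\deg e$ be the number of blocks containing $e$. For incidences $u,v$ with elements $e\ne e'$, set
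$$g(u,v)=\frac m{\deg e\,\deg e'}\sum_{Q\ni e,e'}\frac1{|Q|},$$
and set $g(u,v)=0$ if their elements coincide. On $\mathcal X=C\cup\{z\}$, define
$$d(u,v)=1+g(u,v)\quad(u\ne v\in C),\qquad d(u,z)=\lambda:=2-\tfrac1{4000}.$$

For a set $W$ of elements, let $U_W$ be the set of their incidences, $\mu=|U_W|/m$, and $\mu_Q=|Q\cap W|/|Q|$. Draw a block $Q$ with probability $|Q|/m$, so that $\mathbb E\mu_Q=\mu$. If $v$ has element $e'\notin W$, then
$$g(U_W,v)=\frac m{\deg e'}\sum_{Q\ni e'}\mu_Q.\tag{6}$$
Summing over $v\notin U_W$ gives
$$g(U_W,C\setminus U_W)=m^2\,\mathbb E[\mu_Q(1-\mu_Q)]=m^2\bigl(\mu(1-\mu)-\operatorname{Var}\mu_Q\bigr).\tag{7}$$

*Case 1: every assignment violates at least $r/9$ clauses.* We claim that $\operatorname{Var}\mu_Q\ge\mu(1-\mu)/2000$ for every $W$. Passing to the complement, we may assume $\mu\le\frac12$.

- If $\mu\le\frac1{12}$, then $\mu_Q^2\ge\mu_Q/6$ gives $\operatorname{Var}\mu_Q\ge\mu/6-\mu^2\ge\mu/12$.
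- If $\frac1{12}<\mu\le\frac5{12}$, then every small block has $|\mu_Q-\mu|\ge\frac1{12}$. The small blocks have total probability $\frac12$, so $\operatorname{Var}\mu_Q\ge\frac1{288}$.
- If $\frac5{12}<\mu\le\frac12$, declare a variable true when $W$ separates its positive literal from $o$. Suppose that $W$ halves all four blocks of a clause. The large block then has a literal separated from $o$, and its small block shows that this literal is true. Hence at least $r/9$ blocks are not halved. They have total probability at least $\frac1{54}$, and each has $|\mu_Q-\mu|\ge\frac16-\frac1{12}$. So $\operatorname{Var}\mu_Q\ge\frac1{7776}$.

Since $\mu(1-\mu)\le\frac14$, the claim follows. By (7),
$$g(U_W,C\setminus U_W)\le\bigl(1-\tfrac1{2000}\bigr)|U_W|\,(m-|U_W|).$$

Now take any cut $(U,V)$ of $C$. Put each element into $W$ independently, with probability equal to the fraction of its incidences that lie in $U$. Then $\mathbb E|U_W|=|U|$. Because $g$ vanishes between incidences of the same element, $\mathbb E\,g(U_W,C\setminus U_W)=g(U,V)$. Concavity of $t\mapsto t(m-t)$ gives
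$$d(U,V)\le\bigl(2-\tfrac1{2000}\bigr)|U||V|<0.9999\,\lambda\,|U||V|.$$
Thus $C$ is $0.9999$-stable, and the method must return it.

*Case 2: the formula is satisfiable.* Let $W$ consist of the true literals of a satisfying assignment, together with enough slack symbols to halve each large block. Then $W$ halves every block. Put $U=U_W$ and $V=C\setminus U$. By (6), $g(U,y)=m/2=|U|$, and hence $d(U,y)=2|U|$, for every $y\in V$.

Obtain $d'$ by lowering all values inside $U$ to $10^{-5}$ and raising $d(y,z)$ to $\max d$ for all $y\in V$. This is a $\mathcal P_C$-strengthening of $d$. Fix $y\in V$ and a cut $(A\cup\{z\},A')$ of $U\cup\{z\}$. Then
$$d'(A\cup\{z\},A')=|A'|\,(\lambda+10^{-5}|A|).$$

Compute $s_y$ from $d'$. If $A=\emptyset$, then $s_y(\{z\},A')=d(U,y)=2|A'|$. If $A\ne\emptyset$, then $s_y\ge1$ gives $s_y(A\cup\{z\},A')\ge|A'|(1+|A|)$. In both cases,
$$\frac{d'(A\cup\{z\},A')}{s_y(A\cup\{z\},A')}\le\frac\lambda2+10^{-5}<0.9999.$$
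So $U\cup\{z\}$ is $0.9999$-stable for $d'$, and it crosses $C$. By consistency, the method cannot return $C$ on input $d$.

The presence of $C$ in the output therefore distinguishes the two cases. ∎
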